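# Choosing the Base Intervals in a Convex Cost Closure Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex cost closure (CCC) problem minimizes a separable convex function of $n$ integer variables under $m$ order constraints. Its application to power-of-two policies takes the base interval as given. We ask what it costs to optimize the base as well, that is, to require the variables to be congruent modulo $Q$ with the residue left free. We show that the solution of a single CCC problem rounds to an optimal solution for all $Q$ bases at once. With costs given by an evaluation oracle, the best base is found in time $O(mn\log\frac{n^2}{m}+n\log U+n^2\log(2+\frac Qn))$, where $U$ is the range of the variables plus $Q$. For $Q\ge 10n$, every deterministic algorithm needs $\Omega(n^2\log\frac Qn)$ evaluations. If the variables are partitioned into $r$ prescribed classes, each with its own base, we solve the problem in time $r^r\,\mathrm{poly}(n,\log U)$. Under the strong exponential time hypothesis, $r^r$ cannot be replaced by $r^{(1-\varepsilon)r}$, even for a linear order. If some variables belong to no class, the problem is polynomial with one base and NP-hard with two.

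**Key words.** closure problem, convex optimization, power-of-two policies, congruence constraints, submodular functions

**AMS subject classifications.** 90C27, 90C25, 68Q17, 90B05

## 1. Introduction

A power-of-two policy restricts reorder intervals to the form $T_j=T_02^{k_j}$. Hochbaum and Queyranne [4] showed how to find optimal nested exponents $k_j$ for arbitrary convex costs when the base interval $T_0$ is given. But $T_0$ is itself a decision, and optimizing it is what raises the guarantee for the classical lot-sizing costs from 94% to 98% [11]. We ask how hard this decision is for arbitrary convex costs.

Write $T_j=2^{x_j/Q}$, where the integer $Q$ is the number of candidate base intervals per octave. All ratios $T_i/T_j$ are powers of two exactly when the $x_j$ are congruent modulo $Q$. More generally, take a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, convex functions $f_j$ on the integers, and a partition of $V$ into classes $V_1,\dots,V_r$. Our problem is

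$$
\begin{array}{lll}
(\mathrm{CCC}_r)\quad \text{Min} & \sum_{j\in V} f_j(x_j)&\\
\text{subject to} & x_i\ge x_j, & (i,j)\in A,\\
& x_j\equiv\theta_a \pmod Q, & j\in V_a,\ a=1,\dots,r,\\
& \ell_j\le x_j\le u_j\ \text{ integer}, & j\in V.
\end{array}
$$

The residues $\theta_a$ are variables, and we call them the *bases*. For $Q=1$ this is the CCC problem. We put $\ell=\min_j\ell_j$, $u=\max_j u_j$ and $U=u-\ell+Q$.

The feasible set is no longer closed under componentwise maxima: $(0,Q)$ and $(1,1)$ each have a common base, but $(1,Q)$ does not when $Q>1$. The optimal cost is also not convex in the base. Trying all bases takes $Q^r$ optimizations, which is exponential in the length of $Q$.

We obtain the following results.

* **One base.** A single CCC problem yields an optimal solution for every base (Theorem 4.1). Selecting the best of these takes $O(n^2\log(2+Q/n))$ further steps (Theorem 5.1). For deterministic algorithms and $Q\ge10n$, this many evaluations are necessary (Theorem 5.2). Thus solving the problem for all bases can be much cheaper than finding out which base is best.
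* **Several bases.** $\mathrm{CCC}_r$ is solved in time $r^r\,\mathrm{poly}(n,\log U)$ (Theorem 6.1). The exponent is optimal under the strong exponential time hypothesis (SETH), even for isotonic regression (Theorem 6.2).
* **Unrestricted variables.** If some variables are exempt from the congruences, one base is still polynomial (Proposition 7.1). Two bases are NP-hard, with $Q$ written in binary (Theorem 7.2).

As in [4], evaluating an $f_j$ at an integer takes unit time, as does an arithmetic operation or a comparison. The base is chosen from a grid of $Q$ values, and all running times are polynomial in $\log Q$.

Section 2 discusses earlier work and section 3 collects tools. Sections 4 and 5 treat one base, section 6 several bases, and section 7 unrestricted variables. Section 8 gives extensions.

## 2. Related applications and literature

Maxwell and Muckstadt [8] studied *nested power-of-two policies* with costs $g_jT_j+K_j/T_j$. For these costs one solves the continuous relaxation and rounds on a logarithmic scale; see the survey [9]. Roundy [11] optimized the base by sweeping over the values at which the rounding changes, and Teo and Bertsimas [13] analyzed a random base. Our algorithm for one base uses the same sweep.

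What does not carry over is the vector being rounded. Take $Q=4$, no arcs, and costs $\max\{-x,3x\}$ and $\max\{-3x,x\}$. Both have continuous minimizer $0$, yet for base $2$ the first variable must be $-2$ and the second $2$. Our results apply whenever the costs are convex in $\log T_j$.

Several bases arise when product families keep separate calendars and are linked only by requirements that one activity be at least as frequent as another. In *ordered estimation*, they describe parameters that lie on a scale of known spacing, with an unknown origin for each group.

The closest algorithmic work concerns *mixed-integer dual network problems*, in which some variables of a system of difference constraints must be integer. Conforti et al. [2] formulate these problems through the fractional parts of the variables. Zambelli [15] solves them for linear objectives in strongly polynomial time, by minimizing out the continuous variables and applying L-convex minimization [10]. That idea also gives a polynomial algorithm for one base (Proposition 7.1), at the price of general submodular minimization. Theorem 5.1 replaces this by one CCC computation and an optimal number of additional evaluations. The idea does not apply directly to two bases, and Theorem 7.2 shows that its natural generalization is NP-hard. We know of no earlier algorithm for $\mathrm{CCC}_r$ with $r\ge2$ that is polynomial in $\log Q$.

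Our proofs use Topkis's monotonicity argument [14]. The reduction in section 6.2 counts how often a closed walk wraps around the period, as in periodic scheduling [12]. It groups Boolean variables into blocks, as is usual for bounds of this type [6]. The reduction in section 7.2 combines the doubling of variables from roof duality [3] with rapidly growing weights, in the manner of Matsui [7].

## 3. Preliminaries

For our algorithms we replace the bounds by penalties, as in [4]. Extend $f_j$ to all integers, with slope $-M$ to the left of $\ell_j$ and slope $M$ to the right of $u_j$, where

$$M=1+U\sum_j\max_{\ell_j\le x<u_j}|f_j(x+1)-f_j(x)|.$$

An empty maximum is zero. By convexity, $O(n)$ evaluations determine $M$. The extended functions are convex and tend to infinity in both directions. Every vector that violates a bound costs more than every vector that does not. So an optimum of the penalized problem either solves the original problem or proves it infeasible.

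We write $\vee$ and $\wedge$ for componentwise maximum and minimum, and use three known results.

**(A)** [4] A CCC problem whose bounds lie in an interval of length $U$ is solved in time $O(mn\log\frac{n^2}m+n\log U)$. The algorithm sees the costs only through the differences $f_j(x+1)-f_j(x)$.

**(B)** [1] Consider a sum of convex functions of single integer variables and of differences of two variables, with bounds on the variables and on the differences. If each variable has range $O(U)$, the sum is minimized in time polynomial in the number of terms and constraints and in $\log U$.

**(C)** [10, section 10.3] Let $g:\mathbb Z^n\to\mathbb R\cup\{\infty\}$ satisfy $g(p\vee p')+g(p\wedge p')\le g(p)+g(p')$ and $g(p+\mathbf 1)=g(p)$. Such a function is L-convex. Suppose its effective domain is given by explicit difference constraints that include $|p_i-p_j|\le K$ for all $i,j$. Then $g$ is minimized with $\mathrm{poly}(n,\log K)$ evaluations and operations.

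All our algorithms rest on the following standard inequality, which pairs the larger multiple of $Q$ with the *smaller* base.

**LEMMA 3.1.** *If $f$ is convex on the integers, then for all integers $y,y',\theta,\theta'$,*

$$f\big((\theta\wedge\theta')+(y\vee y')\big)+f\big((\theta\vee\theta')+(y\wedge y')\big)\le f(\theta+y)+f(\theta'+y').$$

*Proof.* Assume $y\ge y'$. If $\theta\le\theta'$, the two sides coincide. Otherwise the arguments on the left lie between those on the right and have the same sum. □

## 4. The rounding theorem

Let $r=1$, and let $\mathrm{OPT}(\theta)$ be the optimal penalized cost for base $\theta$. Denote by $\lfloor z\rfloor_\theta$ the largest integer that is at most $z$ and congruent to $\theta$ modulo $Q$. We apply this rounding to vectors componentwise. Define

$$F_j(z)=\sum_{t=0}^{Q-1}f_j(z-t)=\sum_{\theta=0}^{Q-1}f_j(\lfloor z\rfloor_\theta).$$

The function $F_j$ is convex. Although it has $Q$ terms, each of its differences takes only two evaluations:

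$$F_j(z+1)-F_j(z)=f_j(z+1)-f_j(z+1-Q).\tag{4.1}$$

**THEOREM 4.1.** *Let $z^*$ minimize $\sum_jF_j(z_j)$ over the integer vectors with $z_i\ge z_j$ for all $(i,j)\in A$. Then $\lfloor z^*\rfloor_\theta$ is optimal for every base $\theta$, and*

$$\sum_{\theta=0}^{Q-1}\mathrm{OPT}(\theta)=\sum_jF_j(z_j^*).$$

*Proof.* Rounding preserves the order constraints. Hence every feasible $z$ satisfies

$$\sum_jF_j(z_j)=\sum_{\theta=0}^{Q-1}\sum_jf_j(\lfloor z_j\rfloor_\theta)\ge\sum_{\theta=0}^{Q-1}\mathrm{OPT}(\theta),$$

with equality exactly when all roundings of $z$ are optimal. It suffices to exhibit one $z$ that attains equality.

For each integer $\theta$, consider minimizing $\Phi(p,\theta)=\sum_jf_j(\theta+Qp_j)$ over integer vectors $p$ that satisfy the order constraints. The set of minimizers is finite, nonempty, and closed under $\wedge$. Let $p(\theta)$ be its least element. Clearly $p(\theta+Q)=p(\theta)-\mathbf 1$.

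For $p=p(\theta)$ and $p'=p(\theta+1)$, Lemma 3.1 gives

$$\Phi(p\vee p',\theta)+\Phi(p\wedge p',\theta+1)\le\Phi(p,\theta)+\Phi(p',\theta+1).$$

So $p\wedge p'$ is optimal for $\theta+1$, and therefore $p(\theta+1)\le p(\theta)$.

Let $z_j$ be the largest $\theta$ with $p_j(\theta)\ge0$. The vector $z$ inherits the order constraints. Moreover,

$$p_j(\theta)\ge k\iff p_j(\theta+kQ)\ge0\iff\theta+kQ\le z_j .$$

Thus $\theta+Qp_j(\theta)=\lfloor z_j\rfloor_\theta$ for all $\theta$, as required. □

For the classical costs $g_j2^{x/Q}+K_j2^{-x/Q}$ without bounds, $F_j(z)/Q$ equals $f_j(z-\frac{Q-1}2)$ times a constant independent of $j$. This explains why rounding the ordinary relaxation works for those costs. The constant tends to $1/(\sqrt2\ln2)\approx1.02$ as $Q$ grows, which is Roundy's factor.

## 5. The algorithm for one base

### 5.1. The procedure

**PROCEDURE BEST BASE.**

**Step 1.** Compute $z^*$ by (A), with the differences (4.1) and the bounds $\ell\le z_j\le u+Q-1$.

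**Step 2.** Cut the sequence $0,\dots,Q-1$ after each residue $z_j^*\bmod Q$. This gives at most $n+1$ intervals.

**Step 3.** On each interval, minimize $\sum_jf_j(\lfloor z_j^*\rfloor_\theta)$ over $\theta$ by binary search. Output the best solution found.

**THEOREM 5.1.** *The procedure solves $\mathrm{CCC}_1$ in time $O(mn\log\frac{n^2}m+n\log U+n^2\log(2+\frac Qn))$.*

*Proof.* By (4.1), each $F_j$ decreases up to $\ell$ and increases from $u+Q-1$ on. Truncating $z$ to this range preserves the order constraints, so the bounds in Step 1 lose nothing.

On an interval of Step 2 we have $\lfloor z^*\rfloor_\theta=\theta\mathbf 1+Qp$ for a fixed vector $p$. The function minimized in Step 3 is therefore convex there, and by Theorem 4.1 it equals $\mathrm{OPT}(\theta)$. An interval with $L$ points takes $O(n\log(1+L))$ steps. The values of $L$ sum to $Q$, and the bound follows from concavity of the logarithm. □

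### 5.2. A matching lower bound

The first two terms in Theorem 5.1 are the complexity of CCC itself. We now show that the third cannot be reduced.

**THEOREM 5.2.** *Let $n\ge6$ and $Q\ge10n$. Every deterministic algorithm for $\mathrm{CCC}_1$ makes $\Omega(n^2\log(Q/n))$ evaluations in the worst case, even if $A=\emptyset$ and all bounds lie in $[0,2Q]$.*

*Proof.* Let $h=\lfloor n/2\rfloor$ and $\varepsilon=1/(200h)$. Let $D$ be the largest integer for which $P=8^D+2$ satisfies $nP\le Q$. Then $D\ge1$, $D=\Omega(\log(Q/n))$, and $hP\le Q/2$. We construct $h$ tied local minima and let an adversary keep moving each of them.

*Cells.* The interval $[1,P-1]$ is the cell of depth $0$. A cell $[\alpha,\alpha+8\lambda]$ of depth $d<D$ has

* four *marks* $\alpha,\ \alpha+\lambda,\ \alpha+7\lambda,\ \alpha+8\lambda$;
* the *core* $[\alpha+\lambda,\alpha+7\lambda]$;
* two *children* $[\alpha+2\lambda,\alpha+3\lambda]$ and $[\alpha+5\lambda,\alpha+6\lambda]$, which are cells of depth $d+1$.

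Define $\gamma$ on $\{0,\dots,P\}$ by $\gamma(0)=\gamma(P)$, $\gamma(P/2)=0$, and its second differences. These are $\varepsilon^d$ at the marks of cells of depth $d$, and $\varepsilon^D/P$ elsewhere. By symmetry, the minimum of $\gamma$ is $0$. Extend $\gamma$ with period $P$, and put $\kappa=\gamma(0)-\gamma(1)$.

*The initial instance.* There are $h$ variables, called *carriers*, with bounds $[0,hP]$ and the convex cost $\gamma(x)+\kappa\sum_{i=1}^{h-1}|x-iP|$. For $i=1,\dots,h-1$ there is a variable with bounds $[0,2Q]$ and cost $h\kappa|x-iP-Q/2|$. The remaining variables have bounds $[0,Q]$ and cost zero.

The feasible bases are $t\in[0,hP]$, and all carriers equal $t$. For base $t$, the $i$th variable of the second kind costs at best $h\kappa(Q/2-|t-iP|)$. So the optimal cost is a constant plus $\Psi(t)$, where initially $\Psi=h\gamma$. The adversary will modify carriers, and $\Psi$ changes accordingly. As long as the carriers are convex, $\Psi$ is convex on each of the $h$ *windows* $[iP,(i+1)P]$. Each window carries a copy of the system of cells.

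*The adversary.* Queries are answered with the current functions. Each window has an active cell $I$, initially of depth $0$. The minimum of $\Psi$ on every window remains $0$. While $I$ has depth $d<D$, two further properties are maintained:

1. The minimum is attained at a point $c$ strictly inside the core of $I$.
2. Every carrier has its original second differences at all points of $I$.

As soon as $h-1$ queries to carriers have fallen in $I$, the adversary moves. It picks a carrier $j$ not yet queried in $I$, and a child $I'$ that contains at most $(h-1)/2$ of these queries. The child becomes active. If it has depth $D$, the window is *finished* and no function changes. Otherwise let $c'$ be the midpoint of $I'$, and modify $f_j$ as follows.

The second differences of $\gamma$ strictly inside the core of $I$ sum to at most

$$\sum_{e\ge1}4\cdot2^e\varepsilon^{d+e}+\varepsilon^D\le10\varepsilon^{d+1}.$$

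Put $\eta=10h\varepsilon^{d+1}$. By properties 1 and 2, the slopes of $\Psi$ on the core are at most $\eta$ in absolute value, and $0\le\Psi\le6\lambda\eta$ there.

On the core, let $\delta$ be the affine function that agrees with $-\Psi$ at $c'$ and $c'+1$. Then $|\delta|\le12\lambda\eta$ on the core. Continue $\delta$ linearly to the value $0$ at the two ends of $I$, and let it vanish outside $I$. Its second differences are zero except at the marks of $I$, where they are at most $13\eta<\varepsilon^d$ in absolute value.

Replace $f_j$ by $f_j+\delta$. The new function is convex and agrees with all earlier answers. The new $\Psi$ is convex on the window and vanishes at $c'$ and $c'+1$, so its minimum there is $0$. Properties 1 and 2 hold for $I'$.

*Counting.* Each move requires at least $(h-1)/2$ new queries in its window. If the algorithm stops after fewer than $D(h-1)^2/2$ queries, then at least two windows are unfinished. In one of them, $c$ differs from the base that the algorithm outputs. Some carrier has not been queried at $c$. By property 2 we can lower its value at $c$ slightly and keep it convex. All answers remain valid, but $c$ is now the only optimal base. □

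## 6. Several bases

### 6.1. The algorithm

Write $a(j)$ for the class of $j$, and $x_j=\theta_{a(j)}+Qp_j$. An arc between two classes now involves four variables. Once the relative order of the bases is known, however, it becomes a constraint on $p$ alone.

A *weak order* $\preceq$ ranks the classes, with ties allowed. There are at most $r^r$ weak orders. Put $K=\lceil U/Q\rceil$, and for each weak order consider the two systems

$$\theta_a\le\theta_b\quad(a\preceq b),\qquad\theta_a-\theta_b\le Q\quad(\text{all }a,b),\tag{6.1}$$

$$p_i-p_j\ge[\,a(i)\prec a(j)\,]\quad((i,j)\in A),\qquad|p_i-p_j|\le K\quad(\text{all }i,j).\tag{6.2}$$

Brackets denote the indicator of a condition. The $\theta_a$ range over all integers, not only over $0,\dots,Q-1$. This is what provides the translation invariance needed in (C).

**THEOREM 6.1.** *$\mathrm{CCC}_r$ is solved in time $r^r\,\mathrm{poly}(n,\log U)$.*

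*Proof.* Any integer solutions of (6.1) and (6.2) give a vector $x$ that satisfies the congruences and the order constraints. Indeed, let $(i,j)\in A$. If $a(j)\preceq a(i)$, then $\theta_{a(i)}\ge\theta_{a(j)}$ and $p_i\ge p_j$. Otherwise $x_i-x_j\ge Q+\theta_{a(i)}-\theta_{a(j)}\ge0$.

Conversely, let $x$ be feasible for $\mathrm{CCC}_r$. Take its bases in $\{0,\dots,Q-1\}$, let $p_j=\lfloor x_j/Q\rfloor$, and let $\preceq$ be the order of the bases. Then (6.1) and (6.2) hold. It therefore suffices to minimize the penalized cost for each weak order and keep the best result.

Fix a weak order for which (6.2) is feasible, as tested by a shortest path computation. For $p$ satisfying (6.2), define

$$g(p)=\min\Big\{\sum_jf_j(\theta_{a(j)}+Qp_j):\ \theta\in\mathbb Z^r\text{ satisfies (6.1)}\Big\},$$

and put $g(p)=\infty$ otherwise. Replacing $\theta$ by $\theta-Q\mathbf 1$ shows that $g(p+\mathbf 1)=g(p)$.

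Let $\theta$ and $\theta'$ attain $g(p)$ and $g(p')$. Both systems consist of difference constraints, so their solution sets are closed under $\vee$ and $\wedge$. Use $\theta\wedge\theta'$ with $p\vee p'$, and use $\theta\vee\theta'$ with $p\wedge p'$. Applying Lemma 3.1 to each $j$ gives

$$g(p\vee p')+g(p\wedge p')\le g(p)+g(p').$$

Hence (C) applies.

To evaluate $g(p)$, translate so that $p_1=0$. Truncating each $\theta_a$ to $[\ell-QK,u+QK]$ preserves (6.1) and does not increase the cost. This interval has length $O(U)$, so (B) computes $g(p)$ in polynomial time. □

### 6.2. Isotonic regression

SETH [5] implies that, for every $\varepsilon>0$, satisfiability of a CNF formula with $\nu$ variables cannot be decided in time $2^{(1-\varepsilon)\nu}$ times a polynomial in its length.

**THEOREM 6.2.** *Deciding feasibility of $\mathrm{CCC}_r$, with $r$ part of the input, is NP-hard even when $G$ is a path and all numbers are polynomial in $n$. Under SETH, for no $\varepsilon>0$ can these instances be decided in time $r^{(1-\varepsilon)r}n^{O(1)}$.*

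*Proof.* Take a CNF formula with $\nu$ variables, where $\nu$ is large. Put

$$b=\lfloor\log_2\nu-2\log_2\log_2\nu\rfloor,\qquad d=2^b,\qquad Q=2d+4.$$

Split the Boolean variables into $\lceil\nu/b\rceil$ blocks of size $b$, padding the last block. Number the assignments of each block $1,\dots,d$.

A variable with bounds $[\rho+1,\rho+Q-1]$ forbids the base $\rho$ for its class and no other base. We can thus confine a class to any list of bases. Create classes $R_0,\dots,R_{d+1}$, and fix the base of $R_s$ at $2s$. For each block, create a class $B$ whose base is $2v+1$ for some $v\in\{1,\dots,d\}$. The value $v$ is the assignment of that block.

Consider a sequence of classes $a_0,\dots,a_L$ with $a_0=a_L=R_0$. A *descent* is a step at which the base, taken in $\{0,\dots,Q-1\}$, strictly decreases. Introduce new variables $x_0\le\dots\le x_L$, with $x_t$ in class $a_t$ and bounds $[0,Qk]$. The smallest possible value of $x_t$ is the base of $a_t$ plus $Q$ times the number of descents so far. So this chain is feasible exactly when the sequence has at most $k$ descents.

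For $w\in\{1,\dots,d\}$, the segment $R_0,R_{w+1},B,R_w,R_0$ has bases $0,\,2w+2,\,2v+1,\,2w,\,0$. Its number of descents is

$$[v\le w]+[v\ge w]+1=2+[v=w].$$

Now take a clause with $q$ literals. For each literal, and each assignment $w$ of its block that makes it false, take this segment. Concatenate the resulting $S$ segments. The number of descents is $2S$ plus the number of false literals. The chain with $k=2S+q-1$ is therefore feasible exactly when the clause is satisfied.

We have built a disjoint union of chains, some of them single variables. Translate their bounds by multiples of $Q$ so that their ranges are disjoint and increasing, and join them into one path. The instance has polynomial size and polynomially bounded numbers. It is feasible exactly when the formula is satisfiable.

Finally, $r=\lceil\nu/b\rceil+d+2=(1+o(1))\nu/\log_2\nu$, so $r^r\le2^{(1+o(1))\nu}$. □

## 7. Unrestricted variables

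Call a variable *unrestricted* if it is subject to no congruence. It can be treated as a class by itself, but then it counts toward $r$. We show that this counting can be avoided for one base and, unless P = NP, not for two.

### 7.1. One base

The following is an adaptation of the argument in [15].

**PROPOSITION 7.1.** *With one class $V_1$ and any number of unrestricted variables, the problem is solved in time $\mathrm{poly}(n,\log U)$.*

*Proof.* Write $x_j=\theta+y_j$ for all $j$, with $y_j=Qp_j$ for $j\in V_1$. With $K=\lceil U/Q\rceil$, impose $y_i\ge y_j$ on the arcs and $|y_i-y_j|\le QK$ on all pairs. Let $g(p)$ be the least penalized cost over $\theta$ and the remaining $y_j$. As in Theorem 6.1, Lemma 3.1 shows that $g$ is submodular, and $g(p+\mathbf 1)=g(p)$.

The domain of $g$ is described by $|p_i-p_j|\le K$ and by $p_i\ge p_j$ whenever $G$ has a path from $i$ to $j$. To extend such a $p$, give each unrestricted node the largest value $Qp_l$ reachable from it, or $\min_lQp_l$ if none is reachable.

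After we fix one $p_j$ at $0$, all variables may be confined to ranges of length $O(U)$. The costs are convex functions of differences of the $y_j$ and $-\theta$. Hence (B) evaluates $g$ and (C) minimizes it. □

### 7.2. Two bases

**THEOREM 7.2.** *With two classes and any number of unrestricted variables, the problem is NP-hard when $Q$ is written in binary. This holds even if one cost is convex quadratic and every other cost is convex piecewise linear with at most two pieces.*

*Proof.* We first show how to express the minimization, over $\theta\in\{1,\dots,Q-1\}$ and a binary vector $y$, of any function

$$C\theta^2+\alpha_0\theta+\sum_i(\alpha_i\theta+\beta_i)y_i-\sum_{i<l}\beta_{il}y_iy_l,\qquad C\ge0,\quad\beta_{il}\ge0.\tag{7.1}$$

The first class contains a variable fixed at $0$ and variables $Y_i\in[0,Q]$, so that $Y_i=Qy_i$. The second class contains a variable $X\in[1,Q-1]$, which equals its base $\theta$. The products in (7.1) are represented as follows.

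* For $-\beta_{il}y_iy_l$, use a variable $W\in[0,Q]$ of the first class with $W\le Y_i$, $W\le Y_l$, and cost $-\beta_{il}W/Q$.
* For $\alpha_i\theta y_i$ with $\alpha_i>0$, use a variable $S\in[0,2Q]$ of the second class with $S\ge Y_i$ and cost $\alpha_i\max\{S-Q,0\}$. A best choice is $S=\theta+Qy_i$, at cost $\alpha_i\theta y_i$.
* For $\alpha_i\theta y_i$ with $\alpha_i<0$, use an unrestricted variable $Z\in[0,Q]$ with $Z\ge X$, $Z\ge Y_i$, and cost $|\alpha_i|Z$. Its least cost is $|\alpha_i|(\theta+Qy_i-\theta y_i)$.

The remaining terms of (7.1), and corrections for the extra linear terms in the last case, go into the costs of $X$ and the $Y_i$.

We now reduce from maximum cut, on a graph with vertices $1,\dots,N$ and edge set $E$. Take two binary variables $y_i,y_i'$ for each vertex, and put

$$s_i=y_i-y_i',\qquad d_i=y_i+y_i'-1,\qquad B_{il}=s_is_l-d_id_l.$$

Then $s_i^2+d_i^2=1$ and $|B_{il}|\le1$. Expanding shows that $B_{il}$ is $-2y_iy_l'-2y_i'y_l$ plus an affine function.

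Let $w_i=4^i$, $Q=4^{N+1}$ and $t=\theta-Q/2$, and define

$$
\begin{aligned}
\Delta&=t^2-2t\sum_iw_is_i+\sum_iw_i^2+2\sum_{i<l}w_iw_lB_{il}\\
&=\Big(t-\sum_iw_is_i\Big)^2+\sum_lw_l^2d_l^2-2\sum_{i<l}w_iw_ld_id_l .
\end{aligned}
$$

Since $2\sum_{i<l}w_i<\frac23w_l$, the last two sums together are at least $\frac13\sum_lw_l^2d_l^2$. Thus $\Delta$ is a nonnegative integer. It vanishes exactly when all $d_i=0$ and $t=\sum_iw_is_i$. Every $s\in\{-1,1\}^N$ occurs in this way, because $|\sum_iw_is_i|<Q/2$.

Up to a constant, the function

$$(2|E|+1)\,\Delta+\sum_{\{i,l\}\in E}B_{il}$$

has the form (7.1), with coefficients of polynomial length. It exceeds $|E|$ whenever $\Delta\ge1$. When $\Delta=0$, it equals $\sum_{\{i,l\}\in E}s_is_l$, which is $|E|$ minus twice the size of the cut defined by $s$. Its minimum therefore determines the maximum cut. □

## 8. Conclusions and extensions

The rounding theorem extends to the convex $s$-excess and dual network flow problems discussed at the end of [4]. Add terms $h_{ij}(x_i-x_j)$, where each $h_{ij}$ is convex and bounded below. In the proof of Theorem 4.1 these terms are submodular in $p$, independent of $\theta$, and invariant under $p\mapsto p+\mathbf 1$, so the argument is unchanged. If $z_i-z_j=Qk+s$ with $0\le s<Q$, the corresponding term of the problem for $z^*$ is

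$$(Q-s)\,h_{ij}(Qk)+s\,h_{ij}(Q(k+1)),$$

which is convex in $z_i-z_j$.

Theorem 6.1, in contrast, depends on the classes being linked by order constraints only. In the proof of Theorem 7.2, each unrestricted variable $Z$ can be replaced by the linear excess penalty

$$|\alpha_i|\max\{X-Y_i,0\}=|\alpha_i|\,\theta(1-y_i).$$

So the convex $s$-excess problem with two bases is NP-hard even without unrestricted variables, while the closure problem is polynomial for every fixed number of bases.

Our algorithm for $r\ge2$ uses general submodular minimization. We do not know whether, for fixed $r$, it can be replaced by $\mathrm{polylog}(nU)$ minimum cut computations on graphs of size $O(n+m)$, together with $O(n^2\,\mathrm{polylog}(nU))$ further steps.
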